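# Ruling Out Discriminatory Paths – How Many Signed Terms a Causal Explanation Formula Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated decisions are increasingly subject to audit, and an auditor would like to conclude from a clean report that a discriminatory mechanism is absent. The causal explanation formula of Zhang and Bareinboim splits a disparity into direct, indirect, and spurious terms. A nonzero term reveals the corresponding path, but a zero term does not exclude it. In this paper, we ask how many terms a formula needs in order to exclude it. We consider *signed* measures, a class containing every identifiable linear combination of counterfactual probabilities that vanishes when its path is absent. For the standard fairness model with binary attribute and outcome, finite covariates, and positive probabilities, we express the minimum exactly through a classical topological invariant. For example, suppose the decision rule ignores the protected attribute, the confounder takes $d$ values, and the mediator takes $k$ values. Unless $d(k-1)\in\{1,2,4,8\}$, the least number of indirect terms is one more than the immersion dimension of the projective space $\mathbb{RP}^{d(k-1)-1}$. For linear models with $m$ ordered mediators and no excluded arrows, the least number lies between $\lfloor m^2/2\rfloor+1$ and $m(m+1)/2$. Path-specific effects obtained by switching edges off need exponentially many terms in the same models.

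## Introduction

A party accused of discrimination often wants to establish a negative. A lender may assert that no indirect path, such as redlining, connects an applicant's race to its decisions. Whether a numerical audit supports this assertion depends on what can be inferred when its measures come out as zero.

Zhang and Bareinboim (2018) decompose the observed disparity into counterfactual direct, indirect, and spurious effects. Their Properties 1–3 say that each effect vanishes when the diagram has no path of its kind. The converses fail, because contributions of opposite sign can cancel. The natural remedy is to report several terms for each mechanism.

The closest work on this remedy is that of Plečko and Bareinboim (2024). They order fairness measures by their power to detect a mechanism, and gain power by conditioning on finer events. The null criteria of mediation analysis (Miles 2023; Díaz 2024) run in the same direction as Properties 1–3. Cancellation itself is studied as a failure of faithfulness (Spirtes, Glymour, and Scheines 2000; arXiv:2612.35099), and as a way to mask direct discrimination (Yang, Xiao, and Mazaheri 2026). To our knowledge, the number of measures needed to make all three properties into equivalences has not been determined.

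For the direct path, linear algebra gives the answer. The other paths have at least two links, and a list of measures must vanish exactly when one of the links is missing. This resembles asking for a multiplication without zero divisors, which Hopf (1941) and Stiefel (1941) showed to be a topological problem. We borrow their method. We also use its known relation to immersions, which Farber, Tabachnikov, and Yuzvinsky (2003) applied to robot motion planning. Our contributions are as follows.

- We characterize the least number of signed terms for each mechanism in the finite, positive standard model with binary attribute and outcome. An optimal formula can always be obtained by splitting the three original terms (Thm. 1). We also give lower bounds for two classes of nonlinear measures (Thm. 2).
- For linear models, we give a parity condition on the diagram under which the optimum is known exactly (Thm. 3). We use it to show that $m$ unrestricted ordered mediators require $m^2/2+O(m)$ indirect terms (Thm. 4).
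- For the same $m$ mediators, we show that a list of edge-subgraph path-specific effects needs at least $(3/2)^{\lceil m/2\rceil}$ entries when $m\ge2$ (Prop. 1).

All proofs are in Appendix I.

## Preliminaries

The *standard model* has a confounder $Z$, a protected attribute $X$, a mediator $W$, and an outcome $Y$, in this order. Each variable may depend on all earlier ones, and the exogenous variables are independent. We take $X,Y\in\{0,1\}$, $Z\in\{1,\dots,d\}$, and $W\in\{1,\dots,k\}$ with $k\ge2$. The distribution is strictly positive and $P(x)$ is held fixed. It is then described by three tables,

$$q_x(z)=P(z|x),\qquad p_x(w|z)=P(w|x,z),\qquad f_x(z,w)=P(Y=1|x,z,w).$$

We call $f$ the decision rule. The *blind model* is the submodel in which $f_0=f_1$.

Let $TV=P(Y=1|X=1)-P(Y=1|X=0)$. The explanation formula (Zhang and Bareinboim 2018, Thms. 1–2) reads

$$TV=\underbrace{\sum_{z,w}(f_1-f_0)\,p_1q_1}_{\text{direct}}+\underbrace{\sum_{z,w}f_0\,(p_1-p_0)\,q_1}_{\text{indirect}}+\underbrace{\sum_{z,w}f_0\,p_0\,(q_1-q_0)}_{\text{spurious}}.\tag{1}$$

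**Definition 1 (Presence).**
- The *direct* mechanism is present if $f_0\neq f_1$.
- The *indirect* mechanism is present if $p_0\ne p_1$ and $f$ depends on $w$.
- The *spurious* mechanism is present if $q_0\neq q_1$ and one of the following holds: $f$ depends on $z$; or $p$ depends on $z$ and $f$ depends on $w$.

Equivalently, a mechanism is present when every standard model generating the tables has a path of that kind. For an identifiable measure, Properties 1–3 therefore say that it vanishes when its mechanism is absent. The tables determine all interventional distributions, so experiments support no finer distinction.

## Complete Fairness Analysis

Consider a dispute in which a lender decides by neighborhood alone ($d=1$, $k=3$). Its approval rates in the three neighborhoods are $f=(\frac14,\frac12,\frac34)$. The two groups are distributed over them as $p_0=(\frac14,\frac12,\frac14)$ and $p_1=(\frac38,\frac14,\frac38)$. All three terms of Eq. 1 are zero, and there is no confounder on which to stratify. Yet the path $X\to W\to Y$ is present, and group 1 is overrepresented where approval is least likely.

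One more term exposes the path. Let $a=(\frac18,-\frac14)$ hold the first two entries of $p_1-p_0$. Let $b=(-\frac12,-\frac14)$ hold the first two approval rates minus the third. The indirect term is $a_1b_1+a_2b_2=0$, whereas $a_1b_2-a_2b_1=-\frac5{32}$. For any $a$ and $b$, the squares of these two expressions sum to $\|a\|^2\|b\|^2$. They vanish together exactly when a link is missing.

To ask how far such savings extend, we must say what counts as a term. The single number $\|a\|^2\|b\|^2$ also detects the path, but it has no direction, whereas each term of Eq. 1 has one.

**Definition 2 (Signed Measure).** A signed measure of a mechanism is a continuous real function of $(q,p,f)$ with the following properties.

- **(S1)** It vanishes when the mechanism is absent.
- **(S2)** It changes sign when the groups exchange their tables for that mechanism. The exchange is $f_0\leftrightarrow f_1$ for direct, $p_0\leftrightarrow p_1$ for indirect, and $q_0\leftrightarrow q_1$ for spurious.
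- **(S3)** It is affine in the decision rule $f$ for fixed $q$ and $p$.

The last two conditions are automatic for the usual kind of measure. A *counterfactual contrast* is a fixed linear combination of probabilities $P(E|x)$, where each event $E$ concerns $Z$ and potential responses of $W$ and $Y$, possibly nested.

**Lemma 1.** *Every counterfactual contrast that is identifiable in the standard model and satisfies (S1) is a signed measure.*

Def. 2 also admits $z$-specific effects, and weights that depend nonlinearly on the population.

**Definition 3 (Complete Formula).** A list of measures of a mechanism is *complete* if its entries all vanish only when the mechanism is absent. A *complete explanation formula* consists of a complete list of signed measures for each mechanism, with all entries together summing to $TV$.

Completeness is the converse of Properties 1–3. It concerns population values, and we do not study estimation.

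## Explaining Discrimination without Cancellation

### Splitting the Three Effects

The answer is expressed through a classical invariant.

**Definition 4.** For $1\le r\le s$, let $\nu(r,s)$ be the least $n$ for which there is a continuous family of $n\times s$ matrices $A(u)$ of rank $s$, indexed by $u\in S^{r-1}$, with $A(-u)=-A(u)$.

Such families are Lam's skew-linear maps (see Farber, Tabachnikov, and Yuzvinsky 2003, Sec. 5). Let $r\circ s$ be the Hopf–Stiefel number, the least $n$ with $(\alpha+\beta)^n=0$ in $\mathbb F_2[\alpha,\beta]/(\alpha^r,\beta^s)$. Let $\operatorname{imm}(M)$ be the least $n$ such that the manifold $M$ immerses in $\mathbb R^n$. The following facts are known.

**Lemma 2.** *We have $s\le r\circ s\le\nu(r,s)\le r+s-1$. Moreover, $\nu(r,r)=r$ for $r\in\{1,2,4,8\}$, and otherwise $\nu(r,r)=1+\operatorname{imm}(\mathbb{RP}^{r-1})>r$.*

We next put the indirect and spurious mechanisms in the form seen in the example. Statements about the spurious mechanism assume $d\ge2$, since otherwise it is never present.

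| Mechanism | $r$ | $s$ (standard) | $s$ (blind) |
|---|---|---|---|
| Indirect | $d(k-1)$ | $2d(k-1)$ | $d(k-1)$ |
| Spurious | $d-1$ | $2(dk-1)$ | $dk-1$ |

*Table 1: Dimensions of the two factors of each mechanism.*

**Lemma 3.** *In each case of Table 1 there are polynomial maps $a(q,p)\in\mathbb R^r$ and $b(p,f)\in\mathbb R^s$, with $b$ linear in $f$, such that:*

1. *The mechanism is present if and only if $a\neq0$ and $b\ne0$.*
2. *The exchange in (S2) negates $a$ and fixes $b$.*
3. *The mechanism's term in Eq. 1 is $\sum_{i\le r}a_ib_i$.*
4. *For $(u,v)$ near zero there is an affine family of tables with $a=u$ and $b=v$. In this family $(q,p)$ depends only on $u$, the table $f-\frac12$ is a linear function of $v$, and the exchange sends $(u,v)$ to $(-u,v)$.*

**Theorem 1 (Complete Explanation Formula).** *In the finite, positive standard model with binary $X$ and $Y$, the least lengths of complete lists of signed measures are*

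$$dk\ \ (\text{direct}),\qquad \nu\big(d(k-1),\,2d(k-1)\big)\ \ (\text{indirect}),\qquad \nu\big(d-1,\,2dk-2\big)\ \ (\text{spurious}).$$

*In the blind model they are $0$, $\nu(d(k-1),d(k-1))$, and $\nu(d-1,dk-1)$. In both models, one complete explanation formula attains all three minima, and each of its lists sums to the corresponding term of Eq. 1.*

Thus every shorter list reports zeros on some population in which its mechanism is present. The requirement that the terms add up to the disparity costs nothing.

When all four variables are binary, the shortest complete formula has $4+4+6=14$ terms. Here $\nu(2,4)=4$, by scalar multiplication of $\mathbb C$ on $\mathbb C^2$. For general $d\ge2$, Lem. 2 puts the length in the standard model between $5dk-2d-2$ and $6dk-2d-5$. The tables have only $4dk-2$ free entries, so for $k\geq3$ a complete formula has more terms than the model has parameters.

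Two natural ways of admitting nonlinear measures still meet a topological obstruction.

**Theorem 2 (Nonlinear Measures).** *Fix a case of Table 1. Let $\mu$ be a complete list of $n$ continuous functions of the tables, each satisfying (S1).*

*(a) Suppose $\mu$ satisfies (S2) and changes sign when $f$ is replaced by $1-f$. Then $n\ge r\circ s$. For the indirect mechanism in the blind model, $n\ge\nu(r,r)$.*

*(b) Suppose instead that $\mu$ is twice continuously differentiable, and that near every population $\|\mu\|\ge c\|a\|\|b\|$ for some $c>0$. Then $n\ge\nu(r,s)$.*

Part (b) assumes neither symmetry nor linearity. A smooth list can beat Thm. 1 only by responding to some weak paths by an arbitrarily small fraction of the product of their link strengths.

### Linear Models with Many Mediators

Zhang and Bareinboim (2018, Thm. 3) also specialize their formula to linear models, where the indirect effect through one mediator is a product of two coefficients. That product is complete on its own. With several mediators, different paths can cancel.

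Let $G=(V,E)$ be a directed acyclic graph on $X$, $Y$, and at least one mediator, with every vertex on a directed path from $X$ to $Y$. We omit the edge $X\to Y$ and the observed confounders, which do not enter the indirect effect. Each edge carries an arbitrary real coefficient.

For a directed path $\gamma$ from $X$ to $Y$, let $\lambda_\gamma$ be the product of its coefficients (Wright 1934). We call $\lambda=(\lambda_\gamma)$ the *path vector*. The indirect effect of a unit change in $X$ is $IE=\sum_\gamma\lambda_\gamma$. The mechanism is present when $\lambda\neq0$, and exchanging the groups negates $\lambda$.

**Definition 5.** In a linear model, a signed measure is a continuous odd function of the path vector. Let $N(G)$ be the least length of a complete list of such measures summing to $IE$.

This class includes all linear combinations of path-specific effects. Two graph quantities control $N(G)$. The first is $c(G)=|E|-|V|+2$. For the second, let $d_v$ be the in-degree of $v$ in $G$. Let $\kappa(G)$ count the assignments of nonnegative integers to the edges not leaving $X$ such that

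$$\text{outflow}(v)-\text{inflow}(v)=d_v-1\qquad\text{at every mediator }v.\tag{2}$$

**Theorem 3 (Parity Criterion).** *For linear models, $N(G)\le c(G)$, and measures linear in $\lambda$ achieve this bound. If $\kappa(G)$ is odd, every complete list of signed measures has at least $c(G)$ entries, whatever its sum. In that case $N(G)=c(G)$.*

The parity condition cannot simply be dropped. Suppose $G$ consists of $T$ stages in series, each with two parallel routes, so that $c(G)=T+1$. Regard each stage's two route coefficients as one complex number. The product of these $T$ numbers is linear in $\lambda$ and vanishes only if $\lambda=0$. Its real and imaginary parts, with one more term to adjust the sum, give $N(G)\le3$ for every $T$.

The main case is the graph $G_m$ on $X,W_1,\dots,W_m,Y$ containing every forward edge except $X\to Y$. Like the standard model, it excludes no arrow into or out of a mediator. It has $2^m-1$ paths. Linear algebra gives a lower bound of about $m^2/4$ for linear measures, because the paths $X\to W_i\to W_j\to Y$ with $i\le m/2<j$ have freely variable coefficients. The true number is twice as large.

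**Theorem 4 (Unrestricted Mediators).** *For linear models and all $m\ge1$,*

$$\left\lfloor \frac{m^2}{2}\right\rfloor+1\ \le\ N(G_m)\ \le\ \frac{m(m+1)}2 .$$

*The lower bound is attained for $m\le5$, where the values are $1,3,5,9,13$.*

Thm. 3 does not give this lower bound directly. By a theorem of Postnikov and Stanley, $\kappa(G)$ is the normalized volume of the flow polytope of $G$ (see Mészáros and Morales 2019). For $G_m$ this volume is a product of Catalan numbers (Zeilberger 1999), and it is even for $m\ge3$. We show that deleting just $\lfloor(m-1)/2\rfloor$ edges makes it odd. Neither volume formula is needed in the proof.

## Applications

### Task 1. Auditing a Facially Neutral Rule

Disparate impact cases concern rules that do not use the protected attribute. Thm. 1 and Lem. 2 together give the following.

**Corollary 1.** *In the finite, positive blind model, let $r=d(k-1)$. The shortest complete list of signed indirect measures has length $r$ if $r\in\{1,2,4,8\}$, and $1+\operatorname{imm}(\mathbb{RP}^{r-1})$ otherwise.*

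Finding this length for every $k$ is therefore equivalent to the immersion problem for real projective spaces. Known values (Farber, Tabachnikov, and Yuzvinsky 2003, Sec. 6) give Table 2.

| Neighborhoods $k$ | 2 | 3 | 4–5 | 6–9 | 10–11 | 12–13 | 14 | 15–17 | 18 |
|---|---|---|---|---|---|---|---|---|---|
| Terms | 1 | 2 | 4 | 8 | 16 | 17 | 19 | 23 | 32 |

*Table 2: Signed terms needed to rule out redlining by a blind rule, with $d=1$.*

Octonion multiplication gives an optimal audit for nine neighborhoods, and a tenth neighborhood doubles the length. For large $r$ the length is $2r-O(\log r)$. This follows from the theorem of Davis (1984) that $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$, where $\alpha(j)$ counts the ones in the binary expansion of $j$.

### Task 2. Auditing Longitudinal Mediators

Suppose $K$ mediators are recorded in each of $T$ waves. The attribute $X$ points to every mediator, each mediator points to all those in the next wave, and the last wave points to $Y$.

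**Corollary 2.** *For linear models on this graph, if $K$ is a power of two then $N(G)=(T-1)K^2+K$.*

Each added wave therefore costs exactly $K^2$ terms, although it multiplies the number of paths by about $K$.

### Task 3. Switching Edges Off

A familiar way to refine an indirect effect is to report effects specific to subgraphs (Pearl 2001). In a linear model, the effect specific to an edge-subgraph is the sum of $\lambda_\gamma$ over the paths it contains.

**Proposition 1.** *For linear models on $G_m$ with $m\ge2$, every complete list of edge-subgraph effects has at least $(3/2)^{\lceil m/2\rceil}$ entries.*

The quadratic length in Thm. 4 thus requires measures more general than these effects.

## Conclusion

We studied what it costs to make the three one-sided tests of the explanation formula two-sided. For signed measures in the finite, positive standard model with binary attribute and outcome, the cost is given exactly by $\nu$. We do not have a closed form for $\nu$, and by Cor. 1 such a form would solve the immersion problem for projective spaces. For linear models with $m$ unrestricted ordered mediators, we determined the cost to within $\lfloor(m-1)/2\rfloor$ terms. Its exact value for $m\ge6$ remains open.

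## Appendix I. Proofs

Cohomology has coefficients in $\mathbb F_2$. We use three published facts. For the first two, see Husemoller (1994).

**(F1)** If the sum of $n$ copies of a real line bundle $L$ has a nowhere-zero section, then $w_1(L)^n=0$.

**(F2)** Let $L_1,\dots,L_e$ be real line bundles over a compact manifold $B$. Let $x$ be the class $w_1$ of the tautological line bundle on the projective bundle $\mathbb P(L_1\oplus\dots\oplus L_e)$. The cohomology of this space is a free $H^*(B)$-module with basis $1,x,\dots,x^{e-1}$, and $\prod_i(x+w_1(L_i))=0$.

**(F3)** Call a continuous map $S^{r-1}\times S^{s-1}\to\mathbb R^n\setminus\{0\}$ *biodd* if it is odd in each argument. For $s=r$, the least $n$ admitting such a map is $r$ if $r\in\{1,2,4,8\}$. Otherwise it is $1+\operatorname{imm}(\mathbb{RP}^{r-1})$, which exceeds $r$. This is Lems. 7–9 and Thm. 12 of Farber, Tabachnikov, and Yuzvinsky (2003), restricted to unit spheres. It rests on Adams (1960) and Adem, Gitler, and James (1972).

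*Proof of Lemma 1.* The response functions $R_W=(W_{x,z})_{x,z}$ and $R_Y=(Y_{x,z,w})_{x,z,w}$ are independent of each other and of $(X,Z)$. Given $X=x$, the event $E$ is determined by $(Z,R_W,R_Y)$. Hence a contrast is separately affine in $q$, the law of $R_W$, and the law of $R_Y$.

Mixing two laws of $R_W$ mixes their tables $p$ in the same proportions, and likewise for $R_Y$ and $f$. An identifiable contrast is therefore separately affine in $q$, $p$, and $f$. This gives continuity and (S3).

At the midpoint of a table and its exchanged version, the two groups agree and the mechanism is absent. By (S1), the values at the two endpoints sum to zero. This is (S2). ∎

*Proof of Lemma 2.* A biodd map gives a nowhere-zero section of $n$ copies of the tensor product of the two tautological bundles on $\mathbb{RP}^{r-1}\times\mathbb{RP}^{s-1}$. That line bundle has class $\alpha+\beta$, so (F1) gives

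$$n\ge r\circ s\quad\text{for every biodd map.}\tag{3}$$

The map $(u,v)\mapsto A(u)v$ is biodd, so $\nu(r,s)\ge r\circ s$. Setting $\alpha=0$ shows $r\circ s\ge s$. Multiplication of polynomials with $r$ and $s$ coefficients shows $\nu(r,s)\le r+s-1$.

For $s=r$, the lower bounds follow from (F3). If $r\in\{1,2,4,8\}$, multiplication in the reals, complex numbers, quaternions, or octonions attains the bound.

Otherwise take an immersion of $\mathbb{RP}^{r-1}$ in $\mathbb R^j$, and view it as a map $\varphi$ on $\mathbb R^r\setminus\{0\}$ that is constant on lines. Its derivative $D\varphi_u$ is odd in $u$ and has kernel $\mathbb Ru$. So $A(u)v=(\langle u,v\rangle,D\varphi_uv)\in\mathbb R^{j+1}$ is odd in $u$ and injective in $v$. ∎

*Proof of Lemma 3.* For $w<k$, put $\delta_x(z,w)=f_x(z,w)-f_x(z,k)$. Then $f$ depends on $w$ exactly when $\delta\neq0$. We treat the standard model. For the blind model, keep only the coordinates of $b$ with $x=0$.

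*Indirect.* Let

$$a=\big(q_1(z)\,[p_1(w|z)-p_0(w|z)]\big)_{z,\ w<k},\qquad b=(\delta_0,\delta_1).$$

Claims 1 and 2 are immediate. Claim 3 holds because $p_1-p_0$ sums to zero over $w$.

For claim 4, take both $q_x$ uniform. For $w<k$, set $p_x(w|z)=\frac1k+(x-\frac12)\,d\,u_{z,w}$ and $f_x(z,w)=\frac12+v_{x,z,w}$. Set $f_x(z,k)=\frac12$, and determine $p_x(k|z)$ by normalization.

*Spurious.* Let $a=(q_1(z)-q_0(z))_{z<d}$. Define

$$g_x(z)=\sum_wp_x(w|z)f_x(z,w)=f_x(z,k)+\sum_{w<k}p_x(w|z)\,\delta_x(z,w),$$

$$\rho=\sum_{x,z,w}\big(p_x(w|z)-p_x(w|d)\big)^2.$$

Let $b$ list the following three blocks, for $z<d$ and $w<k$, first with $x=0$ and then with $x=1$:

$$g_x(z)-g_x(d),\qquad \delta_x(z,w)-\delta_x(d,w),\qquad \rho\,\delta_x(d,w).$$

There are $dk-1$ coordinates for each $x$.

The last two blocks vanish exactly when $\delta$ does not depend on $z$ and either $\rho=0$ or $\delta=0$. In that case $g_x(z)-f_x(z,k)$ does not depend on $z$. The first block then vanishes exactly when $f$ does not depend on $z$. Thus $b=0$ if and only if $f$ is free of $z$ and, in addition, $p$ is free of $z$ or $f$ is free of $w$. This proves claim 1.

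Claim 2 is immediate. Claim 3 holds because $q_1-q_0$ sums to zero.

For claim 4, fix $p$ with $\rho>0$. Set $q_x(z)=\frac1d+(x-\frac12)u_z$ for $z<d$, and normalize. The kernel of $f\mapsto b$ consists of the tables constant in $(z,w)$. By counting dimensions, this map is onto $\mathbb R^s$. Choose a linear right inverse $\Lambda$ and put $f=\frac12+\Lambda v$. ∎

The next lemma lets us preserve the original terms. It plays a role similar to Lem. 11 of Farber, Tabachnikov, and Yuzvinsky (2003).

**Lemma 4.** *For $n=\nu(r,s)$, the family in Def. 4 can be chosen with first row $(u^\top,0)$.*

*Proof.* Start with any such family, and let

$$t(u)=A(u)\big(A(u)^\top A(u)\big)^{-1}\binom u0 .$$

Then $t$ is continuous and even, and $t(u)^\top A(u)=(u^\top,0)$. In particular $t(u)\neq0$, so $t/\|t\|$ defines a map $\mathbb{RP}^{r-1}\to S^{n-1}$. The bundle with fibers $t(u)^\perp$ is the pullback of the tangent bundle of $S^{n-1}$ under this map.

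This pullback is trivial. If $r<n$, the map is null-homotopic for dimension reasons. If $r=n$, then $s=r\in\{1,2,4,8\}$ by Lem. 2, and $S^{n-1}$ is parallelizable.

So there are continuous even vectors $t_2(u),\dots,t_n(u)$ completing $t(u)$ to a basis. Multiply $A(u)$ on the left by the matrix with rows $t,t_2,\dots,t_n$. The product is odd, has rank $s$, and has the required first row. ∎

*Proof of Theorem 1.* For the direct mechanism, fix $q$ and $p$, and take $f_x=\frac12+(x-\frac12)v$ with $v\in\mathbb R^{dk}$ small. By (S1) and (S3), a list is linear in $v$. Completeness makes it injective, so it has at least $dk$ entries. The $dk$ summands of the direct term in Eq. 1 attain this bound. In the blind model the direct mechanism is never present, and the empty list suffices.

For the other mechanisms, restrict a complete list $\mu$ of length $n$ to the family in Lem. 3(4). By (S1) and (S3), $\mu=M(u)v$ for a continuous matrix function $M$. By (S2), $M$ is odd. By completeness, $M(u)$ has rank $s$ for $u\neq0$. Restricting to a small sphere gives $n\ge\nu(r,s)$.

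Conversely, take $A$ from Lem. 4 and define

$$\mu=\|a\|\,A(a/\|a\|)\,b,$$

with $\mu=0$ when $a=0$. This is continuous because $A$ is bounded. By Lem. 3, it satisfies (S1)–(S3), it is complete, and its first entry is the term in Eq. 1. Subtract the sum of the other entries from the first. The resulting list is signed and complete, and it sums to that term. ∎

*Proof of Theorem 2.* Restrict $\mu$ to the family in Lem. 3(4).

(a) Replacing $f$ by $1-f$ negates $v$. So $\mu$ is biodd on a product of small spheres. Apply Eq. 3, and apply (F3) with Lem. 2 when $s=r$.

(b) By (S1), $\mu(u,0)=\mu(0,v)=0$. Taylor's theorem gives $\varepsilon^{-2}\mu(\varepsilon u,\varepsilon v)\to Q(u,v)$ as $\varepsilon\to0$, where the bilinear map $Q$ is the mixed second derivative at the origin. The assumed inequality passes to the limit, so $\|Q(u,v)\|\ge c\|u\|\|v\|$. Hence $A(u)=Q(u,\cdot)$ is a family as in Def. 4. ∎

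*Proof of Theorem 3.* Write $c=c(G)$.

*Upper bound.* This is the standard argument by generic linear sections. Let $C$ be the Zariski closure of the set of path vectors with complex edge coefficients. It is an irreducible cone.

Multiplying the edges into a mediator by a nonzero scalar, and dividing the edges out of it by that scalar, preserves $\lambda$. When all coefficients are nonzero, we can do this in topological order to make one incoming coefficient of each mediator equal to $1$. Such coefficient choices are dense, so $\dim C\le|E|-(|V|-2)=c$.

The form $\ell_1=IE$ does not vanish identically on $C$, so its zero set in $C$ has dimension at most $c-1$. Given $\ell_1,\dots,\ell_j$, choose a real linear form $\ell_{j+1}$ that vanishes identically on no positive-dimensional component of their common zero set in $C$. This is possible because each of the finitely many components excludes only a proper subspace of the real forms.

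After $c$ steps the common zero set is a cone of dimension zero, and so it is $\{0\}$. Replacing $\ell_1$ by $\ell_1-\ell_2-\dots-\ell_c$ gives the required sum.

*Lower bound.* We first build a manifold carrying a line bundle of path vectors. Start with a point and the trivial line $L_X=\mathbb R$. Visit the remaining vertices in topological order. At $v$, replace the current space by the projective bundle

$$\mathbb P\Big(\bigoplus_{u\to v}L_u\Big)$$

over it, and let $L_v$ be the tautological line bundle. Pull all bundles back to the final space $B$, and write $x_v=w_1(L_v)$. Note that $x_X=0$.

Paths from $X$ to $v$ are partitioned by their last edge. Inductively, $L_v$ is therefore a subbundle of the trivial bundle whose coordinates are these paths.

Every nonzero vector $e_Y$ in a fiber of $L_Y$ is a real path vector. To see this, put $e_X=1$ and choose a nonzero $e_v\in L_v$ over the same point for each mediator. By construction $e_v=(\beta_{uv}e_u)_{u\to v}$ for some real numbers $\beta_{uv}$, for every $v\ne X$. By induction, the coordinates of $e_v$ are the products of these numbers along paths.

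Let $\mu_1,\dots,\mu_n$ be a complete list. For a unit vector $e\in L_Y$, the tuple $(\mu_i(e)\,e)_{i\le n}$ is nonzero. It is unchanged when $e$ is replaced by $-e$, so it defines a nowhere-zero section of $n$ copies of $L_Y$. By (F1), $x_Y^n=0$. It remains to prove that $x_Y^{c-1}\neq0$.

By (F2), the monomials $\prod_{v\ne X}x_v^{j_v}$ with $0\le j_v<d_v$ form a basis of $H^*(B)$. The top one has degree $\sum_{v\neq X}(d_v-1)=c-1$. We compute its coefficient in $x_Y^{c-1}$.

Reduce $x_v^j$ modulo $\prod_{u\to v}(x_v+x_u)$. The coefficient of $x_v^{d_v-1}$ in the remainder is the sum of all monomials of degree $j-d_v+1$ in the parent variables $x_u$. This sum is empty if the degree is negative.

Apply this rule in reverse topological order. Choosing a monomial at $v$ assigns nonnegative integers to the edges into $v$. For a mediator $v$, the exponent $j$ is the total already assigned to its outgoing edges, so the degree condition is Eq. 2. The degree condition at $Y$ follows by summing Eq. 2. Since $x_X=0$, the edges leaving $X$ must receive zero. The coefficient is therefore $\kappa(G)$ modulo 2, which is nonzero by assumption. ∎

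*Proof of Theorem 4.* We have $c(G_m)=m(m+1)/2$, which gives the upper bound. The case $m=1$ is immediate, so let $m\ge2$ and $h=\lfloor m/2\rfloor$.

Obtain $H$ from $G_m$ by deleting the edges $X\to W_i$ for $h<i<m$. Every vertex still lies on a path from $X$ to $Y$, and

$$c(H)=\frac{m(m+1)}2-(m-1-h)=\left\lfloor\frac{m^2}2\right\rfloor+1 .$$

Setting the deleted coefficients to zero turns a complete list for $G_m$ into one for $H$. By Thm. 3, it suffices to show that $\kappa(H)$ is odd.

*Step 1: a generating function.* Label $W_i$ by $i$, and label $Y$ by $n=m+1$. Then $\kappa(H)$ counts nonnegative integer flows on all the edges $i\to j$ with $1\le i<j\le n$, subject to prescribed net outflows. Vertex $m$ has a single outgoing edge, so the count is the same for every nonnegative net outflow there. We may therefore take the net outflows to be

$$\sigma_i=i-1\quad(i\le h),\qquad\sigma_i=i-2\quad(h<i\le m),\qquad\sigma_n=-\sum_{i\le m}\sigma_i .$$

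For $I\subseteq\{1,\dots,n\}$, let

$$D_I(t)=\prod_{i<j,\ \ i,j\in I}(1-t_i/t_j),$$

and write $D$ for the full product. We work over $\mathbb F_2$, with formal power series in the ratios $t_i/t_{i+1}$. Then $\kappa(H)$ modulo 2 is the coefficient of $t^\sigma$ in $1/D(t)$.

Write $t^2=(t_1^2,\dots,t_n^2)$. In characteristic two, $D(t)^2=D(t^2)$. Together with the Vandermonde expansion, this gives

$$\frac1{D(t)}=\frac{D(t)}{D(t^2)}=\frac1{D(t^2)}\sum_{\pi\in S_n}\prod_it_i^{\pi(i)-i}.$$

*Step 2: parity of the exponents.* All exponents in $1/D(t^2)$ are even. So a permutation contributes only if $\pi(i)\equiv\sigma_i+i\pmod 2$ for every $i$. This requires $\pi(i)$ to be odd for $i\le h$ and even for $h<i\le m$.

There are exactly $m-h$ even numbers in $\{1,\dots,n\}$. Hence a contributing permutation maps $J=\{h+1,\dots,m\}$ onto the even numbers, and $I=\{1,\dots,h,n\}$ onto the odd numbers. Let $\pi_0$ be the permutation of this kind that increases on both sets:

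$$\pi_0(i)=2i-1\quad(i\le h),\qquad\pi_0(i)=2(i-h)\quad(i\in J),\qquad\pi_0(n)=2h+1 .$$

Apply the Vandermonde expansion to $I$ and to $J$ in the variables $t_i^2$. It shows that the monomials of all permutations of this kind sum to

$$D_I(t^2)\,D_J(t^2)\prod_it_i^{\pi_0(i)-i}.$$

Consequently, $\kappa(H)$ modulo 2 is the coefficient of $t^\tau$ in $D_I(t)D_J(t)/D(t)$, where $\tau_i=(\sigma_i+i-\pi_0(i))/2$. Explicitly,

$$\tau_i=0\quad(i\le h),\qquad\tau_i=h-1\quad(i\in J),\qquad\tau_n=-(m-h)(h-1).$$

*Step 3: a unique flow.* The series $D_ID_J/D$ counts flows that use only edges between $I$ and $J$. These edges run from $\{1,\dots,h\}$ to $J$, and from $J$ to $n$. The vertices $1,\dots,h$ receive nothing and have net outflow zero, so they send nothing. Each vertex of $J$ must then send $h-1\ge0$ to $n$. Exactly one flow has net outflows $\tau$, and so $\kappa(H)$ is odd.

*Equality for $m\le5$.* We construct complete lists of linear forms having $IE$ as one entry. Subtracting the other entries from that one then gives the required sum. For $m=1$, use $IE$ alone.

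For $2\le m\le5$, let $j=\lceil m/2\rceil$. The coefficients of the paths through $W_j$ form a tensor $\xi\otimes\eta$. Here $\xi\in\mathbb R^{2^{j-1}}$ lists the coefficients of the paths from $X$ to $W_j$, and $\eta\in\mathbb R^{2^{m-j}}$ lists those from $W_j$ to $Y$.

Multiply $\xi$ and $\eta$ as complex numbers when $m=2,3$, and as quaternions when $m=4,5$, padding $\xi$ with zeros if necessary. This gives $2,2,4,4$ linear forms in $\lambda$, respectively. They vanish together only if $\xi\otimes\eta=0$.

The paths avoiding $W_j$ form a copy of $G_{m-1}$. Append the list for that copy, replacing its indirect effect by the indirect effect of $G_m$. The two agree when $\xi\otimes\eta=0$, so the combined list is complete. The resulting lengths are $3,5,9,13$. ∎

*Proof of Corollary 2.* Counting edges gives $c(G)=(T-1)K^2+K$. The group $(\mathbb Z/K)^T$ acts on the solutions of Eq. 2 by rotating each wave independently. Its order is a power of two, so $\kappa(G)$ has the same parity as the number of fixed solutions.

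A fixed solution has a single value $\phi_t$ on all edges from wave $t$ to wave $t+1$. Vertices in the first wave have in-degree $1$, so $\phi_1=0$. Later mediators have in-degree $K+1$, so $K\phi_t-K\phi_{t-1}=K$ for $1<t<T$. Thus $\phi_t=t-1$, and Eq. 2 then determines nonnegative values on the edges into $Y$. There is exactly one fixed solution, and Thm. 3 applies. ∎

*Proof of Proposition 1.* Label $X$ by $0$, $W_i$ by $i$, and $Y$ by $m+1$. Let $T=\lceil m/2\rceil$. For $1\le j\le T$, let stage $j$ consist of the two routes from $2j-2$ to $2j$: the single edge, and the route through $2j-1$. If $m$ is even, give the edge $m\to m+1$ coefficient $1$. Give every other edge outside the stages coefficient $0$.

The effect specific to a subgraph is then a product with one factor for each stage, or zero if a required final edge is missing. The factor for a stage is the sum of the coefficients of its routes that lie in the subgraph.

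Consider the three choices $(0,1)$, $(1,0)$, and $(1,-1)$ for the route coefficients of a stage. For every subgraph, at least one of them makes the factor zero. Proceeding through the stages, we can therefore annihilate at least a third of the remaining effects at each one.

A list of length $n$ has at most $n(2/3)^T$ nonzero entries at the end. Every stage has a nonzero route, so $\lambda\neq0$. Completeness forces $n\ge(3/2)^T$. ∎
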